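# Sharp Thresholds for Exact Segmentation with Total Variation Denoising

Claude

*Autonomous unpublished manuscript*

**Abstract.** Total variation (TV) denoising achieves exact segmentation when the estimate jumps at the same places, and in the same directions, as the underlying function. Sardy and Monajemi showed that in dimension one this calls for alternating jumps, and gave a sufficient threshold with a lower bound on the probability of success. We treat functions with axis-parallel edges on lattices of any dimension. A finite list of inequalities decides whether reliable exact segmentation is possible. For features of side $n$, the smallest threshold that works has exact order $n$, $\sqrt n$, $(\log n)^{3/4}$ or $\sqrt{\log n}$, according to the dimension of the sharpest corner of the function. The required jump height is $n$ times smaller. In the first and last regimes we find the limiting probability of success. In particular, the statistic defining the universal threshold is asymptotically Gumbel in dimension three and higher.

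## 1 Introduction

Let $V$ be a $d$-dimensional rectangular lattice of $M$ sites, and let an unknown function $f$ on $V$ be observed through
$$y_x=f_x+\sigma Z_x,\qquad Z_x\ \text{i.i.d. }\mathrm N(0,1),\quad x\in V. \tag{1}$$
The anisotropic version of TV denoising (Rudin et al., 1992) estimates $f$ by
$$\hat f_\lambda=\arg\min_u\ \tfrac12\|y-u\|_2^2+\lambda\|Bu\|_1, \tag{2}$$
where $\lambda>0$ and $Bu$ lists the differences $u_x-u_{x'}$ over neighbors $x\sim x'$. *Exact segmentation* is the event $\operatorname{sign}(B\hat f_\lambda)=\operatorname{sign}(Bf)$. Its probability is denoted $\pi^{\rm ES}(\lambda)$.

Sardy and Monajemi (2016, Theorem 3.2) studied this event for $d=1$ and $L$ constant pieces of lengths $N_1,\dots,N_L$. They found that the jump signs must alternate. For high enough jumps, they showed that $\lambda=\sigma\max_lN_l\,\Phi^{-1}(1-\alpha/2)$ gives $\pi^{\rm ES}\ge(1-2\alpha)^{L-2}(1-\alpha)^2$. Related univariate obstructions appear in Qian and Jia (2012) and Rojas and Wahlberg (2014).

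Less is known for $d>1$. Bach (2011) and Sharpnack et al. (2012) gave recovery conditions on general graphs. For lattice pieces of side $n$, Bach's bound needs a threshold of order $\sigma n\sqrt{\log n}$ and jumps of order $\sigma\sqrt{\log n}$. At that height, thresholding $By$ already works. Łasica et al. (2017) and Kirisits et al. (2019) described the noiseless problem for rectilinear data. For $d=2$, Zhang (2026) bounded pointwise errors and showed that the large ones lie in staircase-shaped regions at corners.

For constant $f$, the smallest successful threshold is the statistic behind the universal threshold. Sardy and Monajemi fitted Gumbel laws to it for $d=2,3$ and left the justification open. Hütter and Rigollet (2016) give an upper bound of order $\sigma\sqrt{\log M}$ for $d\ge3$. For $d=2$, the order $\sigma(\log M)^{3/4}$ follows from Ding and Wirth (2023), who trace the estimate to work of Leighton, Shor and Talagrand on matchings. Cheng et al. (2026) established the leading-order asymptotics for an isotropic continuum analogue.

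We extend the segmentation theorem to all dimensions and make it sharp. Let $q$ be the largest number of neighbors of a single site that are all higher than it, or all lower. Then $k=d-q$ is the dimension of the sharpest corner of $f$, and the orders of magnitude are as follows.

| $k$ | smallest threshold | jump height needed | finer result |
|---|---|---|---|
| $0$ | $\sigma n$ | $\sigma$ | limit law |
| $1$ | $\sigma\sqrt n$ | $\sigma/\sqrt n$ | |
| $2$ | $\sigma(\log n)^{3/4}$ | $\sigma(\log n)^{3/4}/n$ | window of width $O(\sigma)$ |
| $\ge3$ | $\sigma\sqrt{\log n}$ | $\sigma\sqrt{\log n}/n$ | Gumbel law, explicit constants |

Section 2 defines the critical threshold. Section 3 states the outcome for $d=1$. Section 4 contains the general theorems and examples, and Section 5 concludes. All proofs are in the appendices.

## 2 Dual formulation and fitting a piecewise constant function

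For a function $u$ and a set $S$, write $u(S)=\sum_{x\in S}u_x$.

**Definition 1.** The *pieces* of $f$ are the connected components of the sets $\{f=h\}$. A piece $R$ has level $h_R$. Put
$$b_x=\sum_{x'\sim x}\operatorname{sign}(f_x-f_{x'}),\qquad \kappa_R=\frac{b(R)}{|R|},\qquad \tilde Z_x=Z_x-\frac{Z(R)}{|R|}\quad(x\in R).$$
A subset $S\subset R$ is *proper* if $S\neq\emptyset,R$. Its *slack* is
$$g(S)=|\partial_RS|+b(S)-\kappa_R|S|,$$
where $\partial_RS$ is the set of edges joining $S$ to $R\setminus S$.

The slack is the set function that Bach (2011, Theorem 1) assumes to be bounded below. It expresses the KKT conditions through cuts.

**Property 1.** Let $\hat h_R=y(R)/|R|-\lambda\kappa_R$. Let $O_\lambda$ be the event that $\hat h_R>\hat h_{R'}$ for all adjacent pieces with $h_R>h_{R'}$. Exact segmentation holds if and only if $O_\lambda$ holds and
$$\sigma\tilde Z(S)\le\lambda g(S)\quad\text{for every proper subset $S$ of every piece.} \tag{3}$$

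**Definition 2** (Critical threshold). If all proper subsets have positive slack, set
$$\Lambda=\sigma\max_S\frac{\tilde Z(S)}{g(S)},$$
the maximum being over the proper subsets of all pieces.

Since $\tilde Z$ is independent of the piece averages,
$$\pi^{\rm ES}(\lambda)=\mathbb P(\Lambda\le\lambda)\,\mathbb P(O_\lambda). \tag{4}$$
The jump heights enter only the second factor, which is elementary. The problem is therefore to understand $\Lambda$. For constant $f$ it is the smallest threshold giving a constant fit, that is, the variable $\Lambda$ of Sardy and Monajemi.

## 3 Univariate segmentation ($d=1$)

For $t>0$ let
$$F_1(t)=\exp\Big\{-\sum_{j\ge1}\Phi(-t\sqrt j)/j\Big\}.$$
By Spitzer (1956), this is the probability that no running mean of a standard Gaussian sequence exceeds $t$. Theorem 4.3 below specializes as follows.

**Property 2.** Fix $L\ge2$. Suppose that the jumps alternate and that the $N_l$ tend to infinity with bounded ratios. Uniformly in $\lambda$,
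$$\mathbb P(\Lambda\le\lambda)=F_1\Big(\frac{\lambda}{\sigma N_1}\Big)F_1\Big(\frac{\lambda}{\sigma N_L}\Big)\prod_{l=2}^{L-1}F_1\Big(\frac{2\lambda}{\sigma N_l}\Big)^2+o(1).$$

Take five equal pieces, high jumps, and the threshold of Sardy and Monajemi with $\alpha=0.05$. The limit is $F_1(1.96)^2F_1(3.92)^6\approx0.948$. Their bound is $0.66$, and their simulated frequencies with the highest jumps are $0.95$, $0.99$ and $0.95$.

## 4 Multivariate segmentation ($d\ge1$)

### 4.1 Which functions can be segmented?

**Definition 3.** Cut each axis into intervals so that $f$ is constant on their products, called *cells*. A face of a cell is a *wall* if $f$ jumps across it, and an *up-wall* if the other side is higher. We require that no cell have two opposite walls; splitting every interval in two achieves this. The function is *admissible* if $g(S)>0$ for each proper subset $S$ of a piece that is a union of cells.

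The number of these inequalities does not depend on the resolution. When $d=1$ they say that the jumps alternate.

**Theorem 4.1.** *Let $f$ have a cell decomposition as in Definition 3.*

*(a) If $f$ is not admissible, then with probability at least $1/2$ no threshold achieves exact segmentation, whatever the jump heights.*

*(b) If $f$ is admissible, every proper subset has positive slack. Hence $\pi^{\rm ES}(\lambda)$ is arbitrarily close to one when $\lambda$, and then the jumps, are large enough.*

### 4.2 The threshold for segmentation

**Definition 4.** A sequence of functions indexed by $n\to\infty$ is *regular* if the arrangement of cells and the jump signs are fixed and, for some $a>0$:

- all sides of all cells lie in $[an,n]$;
- $g(S)\ge an^{d-1}$ for each proper subset $S$ of a piece that is a union of cells.

The levels and $\sigma$ may depend on $n$.

Magnifying any admissible function produces a regular sequence, since the slack of a union of cells scales like an area. From now on the sequence is regular, and $c,C$ denote positive constants that depend only on $a$ and the arrangement. With $k=d-q$ as in the introduction, put
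$$\rho_n=n,\quad \sqrt n,\quad(\log n)^{3/4},\quad\sqrt{\log n}\qquad\text{for } k=0,\quad k=1,\quad k=2,\quad k\ge3 .$$

**Theorem 4.2.**

*(a) Both $\Lambda/(\sigma\rho_n)$ and its reciprocal are bounded in probability. In particular, $\pi^{\rm ES}(\lambda)\to0$ if $\lambda=o(\sigma\rho_n)$.*

*(b) If $k\ge2$, then $\mathbb E\Lambda\asymp\sigma\rho_n$ and $\mathbb P(|\Lambda-\mathbb E\Lambda|>\sigma t)\le2e^{-ct^2}$ for all $t>0$.*

*(c) Let $f$ be nonconstant. If $\lambda/(\sigma\rho_n)\to\infty$ and all jumps exceed $C\lambda/n$, then $\pi^{\rm ES}(\lambda)\to1$. If all jumps are $o(\sigma\rho_n/n)$, the probability that some threshold achieves exact segmentation tends to zero.*

The next two theorems identify the constants. A *Young diagram* is a finite nonempty subset of $\{1,2,\dots\}^d$ that is closed under decreasing a coordinate. For standard white noise $Z$ on this orthant, let
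$$X=\sup_{Y\text{ Young diagram}}\frac{Z(Y)}{|Y|},\qquad F_d(t)=\mathbb P(X\le t).$$

**Theorem 4.3.** *Let $k=0$, and let $\nu_R$ count the sites of $R$ having $d$ higher or $d$ lower neighbors. Uniformly in $\lambda$,*
$$\mathbb P(\Lambda\le\lambda)=\prod_RF_d\big(\lambda|\kappa_R|/\sigma\big)^{\nu_R}+o(1),$$
*where pieces with $\nu_R=0$ are omitted. The distribution function $F_d$ is continuous, $F_d(0)=0$, and $1-F_d(t)\sim1-\Phi(t)$ as $t\to\infty$.*

**Theorem 4.4.** *Let $k\ge3$. Let $\nu$ be the number of sites with $q$ higher neighbors plus the number with $q$ lower neighbors, so that $\nu\asymp n^k$. Uniformly in $\lambda$,*
$$\mathbb P(\Lambda\le\lambda)=\Phi(2k\lambda/\sigma)^{\nu}+o(1).$$
*Equivalently, $\sqrt{2\log\nu}\,\{2k\Lambda/\sigma-\Phi^{-1}(1-1/\nu)\}$ converges to the standard Gumbel law.*

To pass to $\pi^{\rm ES}$, let $\Delta$ be the minimum of $h_R-h_{R'}-\lambda(\kappa_R-\kappa_{R'})$ over adjacent pieces with $h_R>h_{R'}$. Piece averages have standard deviation of order $\sigma n^{-d/2}$. By (4), the two formulas therefore also give $\pi^{\rm ES}(\lambda)$ when $n^{d/2}\Delta/\sigma\to\infty$, whereas $\pi^{\rm ES}(\lambda)\to0$ when $n^{d/2}\Delta/\sigma\to-\infty$.

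### 4.3 Examples

*Pyramids.* For $d=2$, concentric squares centered in a square lattice are admissible for every choice of jump signs (Appendix A). So a monotone pyramid can be segmented exactly, although a univariate staircase cannot.

*A square.* Take one centered square of side $m$ and height $h$ in an $N\times N$ image, with $m/N$ and $h/\sigma$ fixed. The square has $\kappa=4/m$ and four corners. The background has $\kappa=-4m/(N^2-m^2)$ and none. Therefore
$$\sup_\lambda\pi^{\rm ES}(\lambda)\to F_2\big((1-m^2/N^2)\,h/\sigma\big)^4 .$$
A bounded signal to noise ratio thus suffices to recover the entire contour with any prescribed probability below one.

*A step.* Let $f$ take one value on each half of a cube of side $N$, so that $k=d-1$. The required height has order $\sigma$, $\sigma/\sqrt N$ and $\sigma(\log N)^{3/4}/N$ for $d=1,2,3$. For $d\ge4$ there is a sharp transition at
$$h=\frac\sigma N\sqrt{\frac{8\log N}{d-1}} .$$

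*The universal threshold.* For constant $f$ we have $k=d$ and $\nu=2M$. When $d\ge3$, the threshold
$$\frac{\sigma}{2d}\,\Phi^{-1}\big((1-\alpha)^{1/(2M)}\big)\sim\frac{\sigma\sqrt{2\log M}}{2d}$$
gives a constant fit with probability tending to $1-\alpha$. This justifies asymptotically the Gumbel family that Sardy and Monajemi fitted for $d=3$.

## 5 Conclusions

Whether TV can segment a rectilinear function is decided on its cells. The threshold and the jump height that it needs are decided by the dimension of its sharpest corner. As in the univariate theorem, the threshold depends on the geometry of $f$.

We have not identified the limit laws for $k=1,2$. In particular, the Gumbel fit for $d=2$ is not proved here. Curved edges, and cells of very different sizes, are also outside the asymptotic results.

## Appendix A. Proofs of Property 1 and Theorem 4.1

A *flow* is an antisymmetric function $z_{xx'}$ of neighboring sites, with divergence $\sum_{x'\sim x}z_{xx'}$ at $x$. We use the theorem of Gale (1957): on a finite graph, a function $\mu$ of total sum zero is the divergence of a flow respecting given edge capacities if and only if each $\mu(S)$ is at most the total capacity of the edges leaving $S$.

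**Property 1.** A function $u$ solves (2) if and only if $y-u=\lambda\operatorname{div}z$ for a flow with $|z|\le1$ and $z_{xx'}=\operatorname{sign}(u_x-u_{x'})$ wherever $u$ jumps. If $u$ has the sign pattern of $f$, it is constant on each $R$, and summation over $R$ shows that the constant is $\hat h_R$. These constants have the right pattern exactly on $O_\lambda$. It remains to find a flow within each $R$, bounded by one, with divergence $\sigma\tilde Z/\lambda+\kappa_R-b$. Gale's condition for this is (3). ∎

**Theorem 4.1.** If a proper $S$ has $g(S)\le0$, then (3) forces $\tilde Z(S)\le0$, an event of probability $1/2$. This proves (a).

For (b) we construct a flow on the cells and interpolate it affinely, as is done in the noiseless problem by Łasica et al. (2017). Fix a piece $R$. Choose $\delta\in(0,1]$ with $g(S)\ge\delta|\partial_RS|$ for all unions of cells $S\subset R$. For a regular sequence we can take $\delta\ge c$.

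Apply Gale's theorem to the graph of the cells of $R$, with $\mu(Q)=\kappa_R|Q|-b(Q)$ and capacities equal to $1-\delta$ times the face areas. Spread the flow through each face evenly over its edges. Put $z_{xx'}=\operatorname{sign}(f_x-f_{x'})$ across walls, and assign flux zero to faces on the border of $V$. Along each lattice line in a cell, interpolate affinely between the fluxes at its two faces.

The divergence is then constant on each cell, so it equals $\kappa_R$. Summing it over any $S\subset R$ gives
$$g(S)=\sum_{x\in S,\ x'\in R\setminus S,\ x\sim x'}(1-z_{xx'}). \tag{5}$$
Number the sites of a line in a cell by $1,\dots,m$, going toward a face that is not a wall. The flux is at most $1-\delta$ in absolute value at that face, and at most one at the opposite face. Hence
$$1-|z_{t,t+1}|\ge\delta t/m . \tag{6}$$
This includes $t=m$ if the face is shared with another cell. Every line has such a face, so $|z|<1$ on all edges of $R$. As $R$ is connected, (5) is positive for proper $S$. The last assertion follows from (4). ∎

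**Pyramids.** By (5), it suffices to find a flow with $|z|\le1$, the prescribed values across walls and constant divergence on $R$, such that the edges with $|z|<1$ connect $R$. Affine interpolation does this for the central square.

One quadrant of a ring has the form $(0,\beta]^2\setminus(0,\alpha]^2$. Let $s,t\in[-1,1]$ be the fluxes away from the center on its inner and outer sides. Use flux zero across the axes, and flux
$$\zeta=\alpha(s+t)/(\alpha+\beta)$$
from each of the two side rectangles into $(\alpha,\beta]^2$. Interpolate affinely. The divergence is $(t-s)/(\beta-\alpha)+\zeta/\alpha$ in the side rectangles and $2(t-\zeta)/(\beta-\alpha)$ in the corner square, and these are equal. Since $|\zeta|<1$, we have $|z|<1$ on the edges along the ring and within the corner squares. These edges connect the ring.

## Appendix B. Proof of Theorem 4.2

We write w.h.p. for "with probability tending to one". We use Gaussian concentration in the following form. An almost surely finite supremum of centered jointly Gaussian variables, with variances at most $v$, differs from its mean by more than $t$ with probability at most $2e^{-t^2/(2v)}$.

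### B.1 The slack counts runs

A *segment* is a set of consecutive sites on a lattice line, taken together with the direction of that line. A *run* of $S\subset R$ is a maximal segment of $S\cap Q$ for some cell $Q$. A run is *anchored* if it ends at an up-wall perpendicular to it, and *loose* otherwise. Put
$$H(S)=|S|/n+\#\{\text{loose runs of }S\}.$$

**Lemma B.1.** *If $S\subset R$ and $|S|\le|R|/2$, then $g(S)\ge cH(S)$.*

*Proof.* We first show that $g(S)\ge c|S|/n$. Let $u=1_S$. On a line numbered as in (6),
$$\sum_t|u_t-u_m|\le\sum_{t<m}t\,|u_{t+1}-u_t|, \tag{7}$$
and the right side is at most $n/\delta$ times the contribution of the line to (5).

Let $\mathcal A_i$ denote averaging along direction $i$ in a cell $Q$. Then $\|u-\mathcal A_iu\|_{\ell^1(Q)}\le2ng(S)/\delta$. The $\mathcal A_i$ are $\ell^1$ contractions, and their product gives the cell mean $\bar u_Q$. Telescoping yields $\|u-\bar u_Q\|_{\ell^1(Q)}\le Cng(S)$.

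If $Q,Q'\subset R$ share a face, apply (7) on both sides of that face and (6) across it. Averaging over the lines through the face gives $|\bar u_Q-\bar u_{Q'}|\le Cg(S)/n^{d-1}$. The cells of $R$ are connected and bounded in number. So $u$ is within $Cng(S)$ of a constant in $\ell^1(R)$. That distance is at least $|S|$, as required.

Next let $p(S)=|\partial_RS|+b(S)=g(S)+\kappa_R|S|$. Since $|\kappa_R|\le C/n$, we have $p(S)\le Cg(S)$. Consider the maximal segments of $S$, now not cut at cell faces. Give each end a score:

- $-1$ if the next site is in a higher piece;
- $0$ if the next site is outside $V$;
- $+1$ otherwise.

The scores add up to $p(S)$. At most $d|S|/(an)$ maximal segments have length at least $an$, and each scores at least $-2$. A shorter one has an end that is not at a cell face, so its score is nonnegative. It scores zero only if it is a single anchored run.

Thus the number of maximal segments that are long or have positive score is at most $p(S)+3d|S|/(an)\le Cg(S)$. They contain all the loose runs, and each contains at most $C$ runs. ∎

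Replacing $(f,Z,S)$ by $(-f,-Z,R\setminus S)$ changes neither $g(S)$ nor $\tilde Z(S)$. Define
$$\Gamma_R(f,Z)=\max_{0<|S|\le|R|/2}\frac{Z(S)_+}{g(S)},\qquad \Gamma=\max_R\max\{\Gamma_R(f,Z),\Gamma_R(-f,-Z)\}.$$
We have $\Lambda\ge0$, $|S|/g(S)\le Cn$ and $\mathbb E|Z(R)|/|R|\le Cn^{-d/2}$. Hence
$$\mathbb E|\Lambda/\sigma-\Gamma|\le Cn^{1-d/2}. \tag{8}$$
This is $O(\rho_n)$, and it is $o(\rho_n)$ unless $d=k=1$. The sequence $-f$ is regular with the same $q$, so all estimates for $\Gamma_R(f,Z)$ apply to $\Gamma_R(-f,-Z)$.

In each cell we use local coordinates $x_i=1,2,\dots$, counted from the wall if there is one in direction $i$. A cell has at most $q$ up-walls, because some site touches all of them. Relabel its axes so that the last $k$ carry no up-wall. Runs in these directions are loose.

A *slice* of the cell is a $k$-dimensional box obtained by fixing $x_1,\dots,x_q$. For $A\subset\mathbb Z^k$, let $\operatorname{Per}(A)$ count the edges of $\mathbb Z^k$ leaving $A$. Summing over all slices $W$,
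$$\sum_W\operatorname{Per}(S\cap W)\le2H(S). \tag{9}$$

### B.2 Upper bound for $k\le1$

If $q=0$, then $d=k=1$. All runs are loose, and $Z$ sums over a run to at most twice the largest absolute partial sum. So $\mathbb E\Gamma\le C\sqrt n$.

Let $q\ge1$. Partition each cell $Q$ into the blocks
$$Q_{r,i}=\{x\in Q:\ r\le x_i<2r,\ \ x_j<r\ (j<i),\ \ x_j<2r\ (i<j\le q)\},$$
where $r=1,2,4,\dots\le n$ and $i\le q$. An anchored run in direction $i$ that meets $Q_{r,i}$ has length at least $r$, so there are at most $|S|/r$ of them. Consequently
$$S\cap Q_{r,i}\text{ is a disjoint union of at most }(n/r)H(S)\text{ segments in direction }i. \tag{10}$$

For $k=0$, the block contains at most $(2r)^{d+1}$ segments in direction $i$, each of length at most $r$. The Gaussian maximal inequality gives
$$\mathbb E\max_S\frac{|Z(S\cap Q_{r,i})|}{H(S)}\le Cn\sqrt{\frac{\log2r}{r}} . \tag{11}$$
Summing over the blocks and using Lemma B.1 gives $\mathbb E\Gamma\le Cn$.

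For $k=1$, set $m=\lceil an/\sqrt r\,\rceil$. Cut the last axis of $Q_{r,i}$ into at most $C\sqrt r$ intervals with lengths in $[m,2m]$. Let $Z'$ be obtained by averaging $Z$ over each interval on each line in direction $d$.

Partial sums of $Z-Z'$ along a line vanish at the ends of the intervals. So the sum of $Z-Z'$ over a run in direction $d$ is at most $4U$ in absolute value, where $U$ is the largest absolute partial sum of $Z$ within an interval on a line. There are at most $Cr^d$ such intervals in the block, so Lévy's maximal inequality gives $\mathbb EU\le C\sqrt{m\log2r}$. There are at most $H(S)$ runs in direction $d$.

The sums of $Z'$ over segments in direction $i$ form a family of at most $Cr^{d+1}$ distinct Gaussian variables, with variances at most $r/m$. By (10),
$$\mathbb E\max_S\frac{|Z(S\cap Q_{r,i})|}{H(S)}\le C\Big(\sqrt m+\frac n{\sqrt{rm}}\Big)\sqrt{\log2r}\le C\sqrt n\,r^{-1/4}\sqrt{\log2r}.$$
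Summing over dyadic $r$ gives $\mathbb E\Gamma\le C\sqrt n$.

### B.3 Upper bound and concentration for $k\ge2$

The Loomis–Whitney inequality states that the sizes of the $k$ projections of $A\subset\mathbb Z^k$ along the axes have product at least $|A|^{k-1}$. With the arithmetic–geometric mean inequality and (9), it gives
$$\operatorname{Per}(A)\ge2k|A|^{1-1/k}\ge2k\sqrt{|A|},\qquad H(S)\ge k\sqrt{|S|}. \tag{12}$$
By Lemma B.1 and the symmetry above, all the variables $\tilde Z(S)/g(S)$ have variance at most $C$. This proves the tail bound in (b).

Call a finite set $A\subset\mathbb Z^k$ a *solid* if it and its complement are connected. Let $G_k(n)$ be the maximum of $Z(A)/\operatorname{Per}(A)$ over solids with $0\in A\subset[-n,n]^k$. We rely on two published estimates:
$$\mathbb EG_2(n)\asymp(\log n)^{3/4},\qquad\sup_n\mathbb EG_k(n)<\infty\quad(k\ge3). \tag{13}$$
The first is Theorem 1.6 of Ding and Wirth (2023, arXiv numbering). The second is due to Chalker (1983) and Fisher et al. (1984), and is recalled in this form in the introduction of Ding and Wirth.

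Apply concentration to $\pm Z$, and take a union bound over the $O(n^d)$ choices of origin. For fixed $D\ge1$ we obtain
$$\max_{A\text{ solid in a slice},\ |A|\ge D}\frac{|Z(A)|}{\operatorname{Per}(A)}\le\mathbb EG_k(n)+CD^{1/k-1/2}\sqrt{\log n}, \tag{14}$$
both in expectation and w.h.p.

Any subset $A$ of a slice has a *contour decomposition* $1_A=\sum_j\pm1_{A_j}$, also used by Ding and Wirth. To obtain it, fill the holes of each component of $A$ and then subtract the holes. The $A_j$ are solids in the slice, and their edge boundaries partition that of $A$. So (9), (13), (14) with $D=1$ and Lemma B.1 give $\mathbb E\Gamma\le C\rho_n$.

### B.4 Lower bounds

If $d=k=1$, initial segments have slack one. Their centered sums, divided by $\sqrt M$, converge to a Brownian bridge, which gives the lower bound. In all other cases it suffices by (8) to bound $\Gamma$. Replacing $f$ by $-f$ if necessary, choose a cell with $q$ up-walls.

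If $k=0$, the set $\{1,\dots,j\}\times\{1\}^{d-1}$ has $p=0$ for fixed $j$ and large $n$. Its slack is thus at most $Cj/n$. For every fixed $J$, it follows that $\Gamma/n$ is at least $c$ times the largest of the first $J$ running means of a Gaussian sequence. Almost surely some running mean is positive, which proves the bound.

If $k\ge1$, take a cube of side $\lfloor an/2\rfloor$ in the slice $x_1=\dots=x_q=1$. For a subset $A$ of this cube, segments in the first $q$ directions score zero. Hence
$$g(A)\le\operatorname{Per}(A)+C|A|/n\le C\operatorname{Per}(A).$$
For $k=1$, use initial segments: the maximum of a random walk, divided by the square root of its length, converges to $|\mathrm N(0,1)|$. For $k=2$, use (13) and concentration. For $k\ge3$, use singletons. In the last two cases $\Gamma\ge c\rho_n$ w.h.p. This completes (a) and (b).

### B.5 Jump heights

For nonconstant $f$ we have $k\le d-1$, and hence $n^{-d/2}=o(\rho_n/n)$. The first claim in (c) follows from (4), part (a) and $|\kappa_R|\le C/n$.

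For the second, sum $\kappa_R-\kappa_{R'}$ over all edges from a higher piece $R$ to a lower piece $R'$. The result is
$$\sum_R\kappa_Rb(R)=\sum_R|R|\kappa_R^2\ge cn^{d-2},$$
because a highest piece has $\kappa_R\ge c/n$. There are at most $Cn^{d-1}$ such edges, so some adjacent pair with $h_R>h_{R'}$ has $\kappa_R-\kappa_{R'}\ge c/n$. Exact segmentation at any $\lambda$ then forces
$$h_R-h_{R'}+\sigma\Big(\frac{Z(R)}{|R|}-\frac{Z(R')}{|R'|}\Big)>\frac{c\lambda}n\ge\frac{c\Lambda}n .$$
If the jumps are $o(\sigma\rho_n/n)$, the left side is $o_P(\sigma\rho_n/n)$, and (a) shows that this has vanishing probability. ∎

## Appendix C. Proof of Theorem 4.3

Let $K\ge2$ be a power of two. Let $Z^K$ equal $Z$ at sites whose local coordinates are all below $K$, and zero elsewhere. Put $\varepsilon_K=\sum_{r\ge K}\sqrt{\log(2r)/r}$, summed over dyadic $r$, so that $\varepsilon_K\to0$.

*The law of $X$.* Define blocks in the orthant as in B.2. A Young diagram $Y$ meets block $(r,i)$ in at most $|Y|/r$ segments in direction $i$. As in (11),
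$$\mathbb E\sup_Y|(Z-Z^K)(Y)|/|Y|\le C\varepsilon_K .$$
For fixed $K$, $Z^K(Y)/|Y|\to0$ as $|Y|\to\infty$. Letting $K\to\infty$ shows that $Z(Y)/|Y|\to0$ almost surely as well.

Diagrams along one axis show that $X>0$ almost surely. The supremum is therefore attained, so $X$ is finite and has no atoms. Diagrams with $|Y|\ge2$ give variances at most $1/2$. By concentration their supremum has tail $o(1-\Phi(t))$, and thus $1-F_d(t)\sim1-\Phi(t)$.

Finally, $X_K=\max_YZ^K(Y)_+/|Y|$ is attained by a diagram in $\{1,\dots,K-1\}^d$, and increases to $X$.

*Localization.* By (11) and Lemma B.1,
$$\mathbb E|\Gamma_R(f,Z)-\Gamma_R(f,Z^K)|\le Cn\varepsilon_K . \tag{15}$$
Fix $J\ge K^d$ and let $n$ be large. There are three kinds of sets $S$ with $|S|\le|R|/2$.

1. If $|S|>J$, then $ng(S)\ge cJ$.
2. If $|S|\le J$ and $p(S)\ge1$, then $g(S)\ge1/2$.
3. Otherwise $|S|\le J$ and all maximal segments score zero, so they are anchored runs. Each cell meeting $S$ then has $d$ up-walls and meets $S$ in a Young diagram. Conversely, every such set of size at most $J$ has $p(S)=0$.

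In case 3 we have $g(S)=|\kappa_R||S|$, and $|\kappa_R|\ge c/n$ by Lemma B.1. The largest value of $Z^K(S)_+/g(S)$ in this case is $\max_QX_K^Q/|\kappa_R|$. Here $Q$ ranges over the cells of $R$ with $d$ up-walls, and $X_K^Q$ is the copy of $X_K$ in $Q$. The expression is read as zero if there is no such cell.

Cases 1 and 2 contribute at most $\|Z^K\|_1(C/J+2/n)$ to $\Gamma_R(f,Z^K)/n$, and the law of $\|Z^K\|_1$ does not depend on $n$ once $n$ is large. As $J$ is arbitrary,
$$\frac{\Gamma_R(f,Z^K)}n=\max_Q\frac{X_K^Q}{n|\kappa_R|}+o_P(1).$$

The same holds for $(-f,-Z)$. Together these involve $\nu_R$ distinct cells of each piece, so all the copies of $X_K$ are independent. Pass to a subsequence on which each $n\kappa_R$ converges. By (8) and (15), letting $n$ and then $K$ tend to infinity, $\Lambda/(\sigma n)$ converges in law to the maximum of independent variables, of which $\nu_R$ are distributed as $X/\lim n|\kappa_R|$.

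This limit law is continuous, so the distribution functions converge uniformly. Every subsequence has such a further subsequence, which proves the theorem. ∎

## Appendix D. Proof of Theorem 4.4

Put $\lambda_*=\sqrt{\log n/(2k)}$. We show that only certain singletons have $Z(S)/g(S)$ close to $\lambda_*$.

Call a set $A$ *$\theta$-heavy* if $|Z(A)|>2k\theta\lambda_*\sqrt{|A|}$. This has probability at most $2n^{-k\theta^2}$. A direction is *clear* for $A$ if no site of $A$ touches a cell face perpendicular to that direction. A *flat cube* of side $\ell\le Cn$ is the intersection of a slice with a $k$-dimensional cube of side $\ell$. We work on the event $\max_x|Z_x|\le C\lambda_*$, which holds w.h.p.

### D.1 Connected sets meet few rare sites

**Lemma D.1.** *Fix $D,\beta,\eta>0$ and a union $U$ of cells of $R$. Let each connected subset of $U$ with at most $D$ sites be declared exceptional or not, according to the noise on it. Suppose that, for each fixed $J$, the expected number of exceptional sets within distance $J$ of a flat cube of side $\ell$ in $U$ is $O(n^{-\beta}\ell^{k-1})$, uniformly over such cubes. Let $\mathcal E$ be the set of sites within distance one of an exceptional set.*

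*Then there is a $J$ such that, w.h.p., $|T\cap\mathcal E|\le\eta H(T)$ for all connected $T\subset U$ with $|T|>J$.*

*Proof.* Fix $J=r^2$ and a flat cube. Let $\mu$ be the expected number of exceptional sets within distance $J+1$ of the cube. By independence, the probability of finding $m$ disjoint ones is at most $\mu^m/m!\le(e\mu/m)^m$.

Take $m=m_0+\lceil n^{-\beta/2}\ell^{k-1}\rceil$ with an integer $m_0>2(d+1)/\beta$. The probability is then $O(n^{-\beta m_0/2})$, and there are $O(n^{d+1})$ flat cubes. Every exceptional set near a cube meets a member of a maximal disjoint family of such sets. So w.h.p. every flat cube has at most
$$C_0(1+n^{-\beta/2}\ell^{k-1}) \tag{16}$$
sites of $\mathcal E$ within distance $J$, where $C_0$ does not depend on $J$.

We now cover $T$ by the boxing argument of Gustin (1960). For $x\in T$ in a slice $W$, take the smallest dyadic cube of $\mathbb Z^k$ containing $x$ in which $T\cap W$ has density at most $1/2$. The density there exceeds $2^{-k-1}$. By the isoperimetric inequality in a cube, this cube contains at least $c\ell^{k-1}$ boundary edges of $T\cap W$. Keep the maximal such cubes, which are disjoint. By (9), $T$ is covered by flat cubes with
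$$\sum_j\ell_j^{k-1}\le CH(T).$$

By (16), for large $n$ at most $CC_0H(T)/r$ sites of $\mathcal E$ lie within distance $J$ of a cube with $\ell_j>r$.

Since $T$ is connected and $|T|>J$, any other site of $T\cap\mathcal E$ has at least $J$ sites of $T$ within distance $J$. These all lie in cubes with $\ell_j\le r$, whose total size is at most $CrH(T)$. By (16) with $\ell=1$, each is counted at most $2C_0$ times. So these other sites number at most $CC_0rH(T)/J=CC_0H(T)/r$. Choose $r$ large. ∎

### D.2 Large sets

For a subset $T$ of a cell $Q$, let $g_Q(T)$ be the sum of $1-z_{xx'}$ over the edges from $T$ to $Q\setminus T$. All its terms are nonnegative. Along each line, $z$ is affine with slope $O(1/n)$. Hence a segment of bounded length, in a direction that is clear for it, has two end edges of total weight $2-O(1/n)$. This is true whether both edges are oriented outward or both inward.

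Fix $\eta\in(0,1)$. The constants $C$ below do not depend on $\eta$.

*Step 1: there is a $J$ such that, w.h.p., every connected subset $T$ of a cell $Q$ with $|T|>J$ satisfies*
$$Z(T)\le\lambda_*\{\tfrac34g_Q(T)+C\eta H(T)\}. \tag{17}$$

Take the contour decomposition of $T$ in every slice. By (13) and (14), we can choose $D$ so that w.h.p. all solids with more than $D$ sites satisfy $|Z(A)|\le\eta\lambda_*\operatorname{Per}(A)$.

Call a solid with at most $D$ sites *inner* if the $k$ directions of its slice are clear for it. Declare it exceptional if it is inner and $\frac23$-heavy, or if it is not inner and is $\eta$-heavy. Within a fixed distance of a flat cube of $Q$, the expected number of exceptional solids is
$$O\big(\ell^kn^{-4k/9}+\ell^{k-1}n^{-k\eta^2}\big). \tag{18}$$
Since $4k/9\ge4/3$ and $\ell\le Cn$, Lemma D.1 applies with $U=Q$. Use it with $\eta/D$ in place of $\eta$ to obtain $J$. The solids in the decomposition of $T$ now fall into three groups.

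- *Exceptional solids.* Each has a boundary edge with an endpoint in $T\cap\mathcal E$, and these edges are distinct. There are thus at most $2k\eta H(T)/D$ of them. Each contributes at most $CD\lambda_*$ to $Z(T)$.
- *Nonexceptional inner solids.* By (12), each has $|Z(A)|\le\frac23\lambda_*\operatorname{Per}(A)$. Its boundary edges contribute $(1-o(1))\operatorname{Per}(A)$ to $g_Q(T)$. Together they contribute at most $\frac34\lambda_*g_Q(T)$.
- *All others.* Each has $|Z(A)|\le\eta\lambda_*\operatorname{Per}(A)$. By (9), together they contribute at most $2\eta\lambda_*H(T)$.

This proves (17).

*Step 2: there is a $K$ such that, w.h.p., every connected $S\subset R$ with $K<|S|\le|R|/2$ satisfies $Z(S)\le\frac45\lambda_*g(S)$.*

Split $S$ into the connected components $T$ of its intersections with the cells. Then $\sum g_Q(T)\le g(S)$ by (5), and $\sum H(T)=H(S)$. Step 1 covers the components with $|T|>J$.

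We now use a second family of exceptional sets. Declare a connected subset of a cell with at most $J$ sites exceptional if it has at least $k$ clear directions and is $\frac23$-heavy, or if it has fewer and is $\eta$-heavy. For a set with fewer than $k$ clear directions, one of the $k$ directions of any given flat cube is not clear. So only $O(\ell^{k-1})$ such sets lie within a fixed distance of that cube. Hence (18) holds for all flat cubes of $R$.

Lemma D.1 with $U=R$ gives a $K$ such that, for $|S|>K$, the exceptional components contribute at most $C\lambda_*|S\cap\mathcal E|\le C\eta\lambda_*H(S)$.

The remaining components satisfy (17). Indeed, if $T$ has $k$ clear directions, then (12) applied to its sections in those directions gives $g_Q(T)\ge(1-o(1))2k\sqrt{|T|}$. Otherwise $Z(T)\le2\eta\lambda_*H(T)$ by (12). Adding up,
$$Z(S)\le\lambda_*\{\tfrac34g(S)+C\eta H(S)\}.$$
Lemma B.1 and a small choice of $\eta$ finish the step.

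### D.3 Small sets

Let $S\subset R$ be connected, with $s\le K$ sites and exactly $i$ clear directions. There are $O(n^i)$ such sets. So w.h.p. they all satisfy
$$Z(S)\le\big(2\sqrt{iks}+o(1)\big)\lambda_* .$$
Also $g(S)=p(S)+O(1/n)$. We claim that
$$p(S)>2\sqrt{iks} \tag{19}$$
unless $S$ is a single site with $q$ higher neighbors and $k$ clear directions. Recall that all segments of $S$ have nonnegative score. Runs in clear directions score two.

Suppose $i\ge k$. Apply Loomis–Whitney to the sections of $S$ in the clear directions, and use the subadditivity of $s\mapsto s^{1-1/i}$. This gives $p(S)\ge2is^{1-1/i}$, which implies (19) unless $i=k$ and $s=1$. In that case $p(S)\ge2k$, with equality exactly when the site has $q$ higher neighbors.

Suppose $i<k$. In each cell choose $k-i$ directions that are not clear and carry no up-wall. Each run in those directions accounts for at least one unit of $p(S)$. Indeed, either it is a maximal segment with score at least one, or it is one of two runs forming a segment with score two.

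For $s=1$ this gives $p(S)\ge k+i>2\sqrt{ik}$. For $s\ge2$, take sections of each cell in the $i$ clear and $k-i$ chosen directions. Loomis–Whitney, the arithmetic–geometric mean inequality and subadditivity give $p(S)\ge k2^{i/k}s^{1-1/k}$. With $t=i/k$, (19) follows from
$$2^{1-t}\sqrt t\le\frac2{\sqrt{2e\log2}}<1.04<2^{1/6}\le s^{1/2-1/k}.$$
This proves the claim.

### D.4 The limit law

Both $Z$ and $g$ are additive over connected components, so the maxima defining $\Gamma$ may be restricted to connected sets. The quantity $p(S)$ is an integer, and $(i,s)$ takes finitely many values. By D.2 and D.3, there is therefore an $\epsilon>0$ such that w.h.p. every connected set has $Z(S)/g(S)\le(1-\epsilon)\lambda_*$, apart from the singletons excluded in (19). Their slack is $2k+O(1/n)$.

Counting these singletons for both $f$ and $-f$ gives $\nu-O(n^{k-1})$ variables $\pm Z_x$. If $q\ge1$, they belong to distinct sites and are independent. If $q=0$, each site occurs with both signs. In either case their maximum $Z_{\max}$ satisfies the classical limit theorem: $\sqrt{2\log\nu}\,\{Z_{\max}-\Phi^{-1}(1-1/\nu)\}$ converges to the standard Gumbel law.

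In particular $Z_{\max}/(2k)=(1+o_P(1))\lambda_*$, so w.h.p. one of these singletons attains $\Gamma$. By (8) and $d\ge3$,
$$2k\Lambda/\sigma=Z_{\max}+O_P(n^{-1/2}).$$
This proves the Gumbel limit. Under the same normalization, $\Phi(\cdot)^\nu$ tends to the same continuous distribution function, which gives the uniform statement. ∎

## References

Bach, F. (2011). Shaping level sets with submodular functions. *Advances in Neural Information Processing Systems* 24. arXiv:1012.1501.

Chalker, J. T. (1983). On the lower critical dimensionality of the Ising model in a random field. *J. Phys. C* 16, 6615–6622.

Cheng, X., Otto, F. and Palmieri, M. (2026). Asymptotics of a planar isoperimetric problem with a white-noise volume term. arXiv:2609.08726.

Ding, J. and Wirth, M. (2023). Correlation length of the two-dimensional random field Ising model via greedy lattice animal. *Duke Math. J.* 172. arXiv:2011.08768.

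Fisher, D. S., Fröhlich, J. and Spencer, T. (1984). The Ising model in a random magnetic field. *J. Stat. Phys.* 34, 863–870.

Gale, D. (1957). A theorem on flows in networks. *Pacific J. Math.* 7, 1073–1082.

Gustin, W. (1960). Boxing inequalities. *J. Math. Mech.* 9, 229–239.

Hütter, J.-C. and Rigollet, P. (2016). Optimal rates for total variation denoising. *Conference on Learning Theory*. arXiv:1603.09388.

Kirisits, C., Scherzer, O. and Setterqvist, E. (2019). Preservation of piecewise constancy under TV regularization with rectilinear anisotropy. arXiv:1911.11454.

Łasica, M., Moll, S. and Mucha, P. B. (2017). Total variation denoising in $l^1$ anisotropy. *SIAM J. Imaging Sci.* 10. arXiv:1611.03261.

Qian, J. and Jia, J. (2012). On pattern recovery of the fused lasso. arXiv:1211.5194.

Rojas, C. R. and Wahlberg, B. (2014). On change point detection using the fused lasso method. arXiv:1401.5408.

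Rudin, L. I., Osher, S. and Fatemi, E. (1992). Nonlinear total variation based noise removal algorithms. *Physica D* 60, 259–268.

Sardy, S. and Monajemi, H. (2016). Threshold selection for total variation denoising. arXiv:1605.01438.

Sharpnack, J., Rinaldo, A. and Singh, A. (2012). Sparsistency of the edge lasso over graphs. *Proceedings of Machine Learning Research* 22, 1028–1036.

Spitzer, F. (1956). A combinatorial lemma and its application to probability theory. *Trans. Amer. Math. Soc.* 82, 323–339.

Zhang, T. (2026). Elementwise error, risk, and level-set geometry for two-dimensional total variation denoising. arXiv:2611.40270.
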